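# Accuracy Limits of Linear Time-Invariant Distributed Filters that Share Estimates over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how the accuracy of distributed filtering deteriorates with the depth of the network when the plant is unstable, the links are noisy, and each node transmits only its state estimate. Accuracy is measured by the steady-state mean-square error of the worst node. For linear time-invariant filters of any order on any graph, this error is at least

$$(1-o(1))\,\frac{\alpha\sigma^2}{\pi^2}\,\frac{\rho\log^2\rho}{\log\log\rho},\qquad \rho\to\infty .$$

Here $\alpha$ is the growth rate of an unstable mode, $\sigma^2$ is a lower bound on the normalized link noise intensity, and $\rho$ is the effective resistance between a node and the sensors of that mode. The bound is asymptotically attained, including its constant, on directed trees and two-way chains with identical full-state links and a single detecting sensor at the root or end. This requires the eigenvalues in the closed right half-plane to have geometric multiplicity one. On such trees, a suitably tuned minimum-energy distributed filter attains the optimal order for every unstable plant.

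## I. INTRODUCTION

Distributed filters allow a group of agents to estimate a plant that most of them cannot observe. In a large network, information about an unstable mode may pass through many filters before it reaches a given agent. This paper asks how much accuracy must be lost on the way.

Much of the theory assumes exact communication. Olfati-Saber [2] combined local Kalman filters with consensus algorithms. Park and Martins [3], Wang and Morse [4], and Mitra and Sundaram [5] constructed convergent observer networks under weak detectability assumptions. Ugrinovskii [6] developed designs with guaranteed $H_\infty$ consensus performance.

Zamani and Ugrinovskii [1] considered nodes that exchange only their state estimates, over links with additive disturbances. Their minimum-energy filter computes its gains from decoupled Riccati equations, so its implementation scales to large networks. Their performance guarantee is a sufficient condition and does not determine how the attainable accuracy scales. Savas *et al.* [7] also studied noisy communication, for particular algorithms and a scalar process.

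Limits valid for whole classes of schemes are known in related settings. Zaidi *et al.* [8] studied stabilization over Gaussian relay networks, and Domanovitz *et al.* [9] studied the speed of information along cascades with feedback. Li *et al.* [10] found the high signal-to-noise behaviour of the error decay exponent for a disturbance-free plant. In these works messages are encoded freely under a prescribed power constraint. Da Col and Rojas [11] showed that relaying estimates slows learning in hierarchical networks. In static estimation from relative measurements, the optimal variance is an effective resistance (Barooah and Hespanha [12]).

The closest methods come from vehicle strings. Seiler *et al.* [13] and Middleton and Braslavsky [14] used logarithmic integrals to prove disturbance amplification. Vargas *et al.* [15] analysed the accumulation of link noise along identical vehicles. Pates [16] showed that heterogeneous controllers can prevent amplification. To our knowledge, none of this work determines the least error, as a function of depth, of a network that shares estimates of an unstable plant.

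The model of [1] has no power constraint, but every message is also an estimate whose error counts. A fast filter therefore pays for the noise it admits. A slow filter delays the nodes behind it while the unstable mode grows. In this paper we resolve this conflict for linear time-invariant (LTI) filters, in terms of the function

$$\Lambda(r)\triangleq \frac{r\log^2 r}{\log\log r},$$

where logarithms are natural.

Our main result is a lower bound proportional to $\Lambda(\rho)$ on every graph, where $\rho$ is an effective resistance. For identical full-state links, we construct filters with error $O(\Lambda(L))$ whenever every node is within $L$ hops of each of a fixed set of jointly detecting sensors. Under the assumptions stated in the abstract, the two bounds have the same constant on directed trees and two-way chains. In particular, links that point back towards the sensor asymptotically halve the least error of a chain.

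Section II describes the model. Section III proves the lower bound, and Section IV constructs filters that attain it. Section V tunes the filter of [1], Section VI gives an example, and Section VII concludes.

## II. Distributed Filtering with Shared Estimates

We first recall the setting of [1]. Let $\mathbf G=(\mathbf V,\mathbf E)$ be a finite directed graph. A link $\ell=(i,j)$ has receiver $i$ and sender $j=j(\ell)$, and $\mathcal N_i=\{j:(i,j)\in\mathbf E\}$. The plant, measurements and messages are

$$\dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad c_{ij}=W_{ij}\hat x_j+F_{ij}\epsilon_{ij}. \tag{1}$$

Here $x\in\mathbb R^n$, $\hat x_j$ is the estimate at node $j$, $R_i\triangleq D_iD_i^\top>0$, and $F_{ij}$ is invertible. The largest real part of an eigenvalue of $A$ is denoted by $\alpha$, and we assume $\alpha>0$.

The minimum-energy distributed filter is

$$\dot{\hat x}_i=A\hat x_i+K_i^{-1}\Big(C_i^\top R_i^{-1}(y_i-C_i\hat x_i)+\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}(c_{ij}-W_{ij}\hat x_i)\Big), \tag{2}$$

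$$\dot K_i=-K_iBB^\top K_i+C_i^\top R_i^{-1}C_i+\sum_{j\in\mathcal N_i}W_{ij}^\top U_{ij}^{-1}W_{ij}-M_i^{-1}-A^\top K_i-K_iA, \tag{3}$$

where $U_{ij}=F_{ij}F_{ij}^\top+W_{ij}Z_{ij}W_{ij}^\top$. The positive definite matrices $Z_{ij}$, $M_i$ and $K_i(0)$ are tuning parameters.

To obtain a limit that does not depend on this structure, we let each node use any finite-dimensional strictly proper LTI system,

$$\hat x_i=G_i(s)y_i+\sum_{j\in\mathcal N_i}G_{ij}(s)c_{ij}. \tag{4}$$

These systems may have any order, need not be individually stable, and may be designed with knowledge of the whole graph.

The network is *convergent* if, without disturbances, every error $e_i=\hat x_i-x$ tends to zero for all initial states of the plant and the filters. An impulsive disturbance merely sets an initial state. Hence, in a convergent network, the transfer matrix $H_i$ from $(w,v,\epsilon)$ to $e_i$ is stable and strictly proper. Define

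$$\Gamma\triangleq\max_i\|H_i\|_2^2,\qquad \|H\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|H(\mathrm j\omega)\|_F^2\,d\omega ,$$

where $\|\cdot\|_F$ is the Frobenius norm. Let $\Gamma^*$ be the infimum of $\Gamma$ over convergent networks (4).

For independent unit white noises, $\Gamma$ is the largest steady-state mean-square error. It also has a meaning in the deterministic setting of [1]. For zero initial conditions, consider the least constant $\Gamma'$ such that

$$\|e_i(t)\|^2\le\Gamma'\int_0^t\big(\|w\|^2+\|v\|^2+\|\epsilon\|^2\big)\,d\tau\qquad\text{for all } i,t .$$

This constant is the largest eigenvalue of the error covariances [17], so $\Gamma/n\le\Gamma'\le\Gamma$.

*Remark 1.* If the gains in (2) converge and the limiting error dynamics are asymptotically stable, the error covariances converge to those of the limiting LTI network. The lower bound below then applies to the steady-state error of (2), (3).

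## III. A Lower Bound for Arbitrary Networks

Let $\mathcal T$ be the block matrix with blocks $G_{ij}W_{ij}$ for $(i,j)\in\mathbf E$ and zero blocks elsewhere. Put $\mathcal G=(I-\mathcal T)^{-1}$. For $\ell=(i,j)$, the transfer matrices from $\epsilon_\ell$ and from $x$ to $\hat x_k$ are

$$H_{k\ell}=\mathcal G_{ki}G_{ij}F_{ij},\qquad X_k=\sum_l\mathcal G_{kl}G_lC_l .$$

For $\mathbf U\subset\mathbf V$, let $\partial\mathbf U$ be the set of links with exactly one end in $\mathbf U$. Let $\varsigma_\ell=1$ if the receiver of $\ell\in\partial\mathbf U$ is in $\mathbf U$, and $\varsigma_\ell=-1$ otherwise.

The following lemma is a version of the geometric resolvent identity of spectral theory; see [18]. It involves closed-loop quantities only, which allows the graph to contain cycles.

**Lemma 1.** *If $k\in\mathbf U$ and $l\notin\mathbf U$, then*

$$\mathcal G_{kl}=\sum_{\ell\in\partial\mathbf U}\varsigma_\ell\,H_{k\ell}F_\ell^{-1}W_\ell\,\mathcal G_{j(\ell)l}. \tag{5}$$

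*Proof.* Let $\mathcal P$ be the coordinate projection onto the blocks in $\mathbf U$. Then $\mathcal P\mathcal G-\mathcal G\mathcal P=\mathcal G(\mathcal P\mathcal T-\mathcal T\mathcal P)\mathcal G$. The $(k,l)$ block of this identity is (5). ∎

We also use the Poisson inequality; see [19]. Given $\lambda$ with $a=\operatorname{Re}\lambda>0$, parametrize the imaginary axis by $s=\mathrm j(\operatorname{Im}\lambda+a\nu)$ and write

$$\langle f\rangle\triangleq\frac1\pi\int_{\mathbb R}\frac{f(s)}{1+\nu^2}\,d\nu .$$

Every stable proper rational vector function $Y$ satisfies

$$\log\|Y(\lambda)\|^2\le\big\langle\log\|Y\|^2\big\rangle. \tag{6}$$

Effective resistance is computed by replacing each link with a unit resistor, regardless of direction. Two opposite links are thus two resistors in parallel.

**Theorem 1.** *Suppose $\|F_{ij}^{-1}W_{ij}\|\le1/\sigma$ on every link. Let $Au=\lambda u$, with $\|u\|=1$ and $a=\operatorname{Re}\lambda>0$. Suppose some node has finite effective resistance $\rho$ to the set $\mathbf V_u=\{i:C_iu\ne0\}$. Then every convergent network (4) satisfies*

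$$\Gamma\ge(1-o(1))\,\frac{a\sigma^2}{\pi^2}\,\Lambda(\rho),\qquad\rho\to\infty,$$

*where the term $o(1)$ depends only on $\rho$.*

*Proof.* Call this node $k$, and put

$$\gamma=\frac{\Gamma}{a\sigma^2},\qquad g_\ell(s)=\frac{\|H_{k\ell}(s)\|_F}{\sigma},\qquad \Phi_j(s)=\frac1{\sigma^2}\sum_{f\in\mathbf E}\|H_{jf}(s)\|_F^2 .$$

By the definition of $\Gamma$,

$$\int_{\mathbb R}\Phi_j\,d\nu\le2\pi\gamma\qquad\text{for every node } j. \tag{7}$$

*Step 1: cuts.* Ground $\mathbf V_u$ and inject a unit current at $k$. The voltage $\phi$ satisfies $0\le\phi\le\phi_k=\rho$; set it to zero on other connected components. For $\ell=(i,j)$, let $\theta_\ell=|\phi_i-\phi_j|$.

For $h\in(0,\rho)$ not a value of $\phi$, the set $\mathbf U_h=\{i:\phi_i>h\}$ contains $k$ and misses $\mathbf V_u$. Current flows outwards through all its boundary links, so

$$\sum_{\ell\in\partial\mathbf U_h}\theta_\ell=1. \tag{8}$$

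In particular, $\theta_\ell\le1$ for every link. Define

$$b_h=\sum_{\ell\in\partial\mathbf U_h}\frac{g_\ell^2}{\theta_\ell},\qquad \Psi_h=\sum_{\ell\in\partial\mathbf U_h}\theta_\ell\Phi_{j(\ell)},\qquad E_h=\int_0^hb_{h'}\,dh' .$$

A link belongs to $\partial\mathbf U_h$ for an interval of values of $h$ of length $\theta_\ell$. Hence $E_h$ is a sum of the functions $g_\ell^2$ with constant weights in $[0,1]$. It follows that $E_h\le\Phi_k$ and that (6) applies to $E_h$.

*Step 2: the unstable mode.* Take $x=e^{\lambda t}u$, with zero disturbances and zero initial filter states. The Laplace transform of $e_j$ is $(X_j(s)u-u)/(s-\lambda)$. Convergence implies $X_j(s)u\to u$ as $s\to\lambda$.

Multiply (5), with $\mathbf U=\mathbf U_h$, by $G_lC_lu$ and sum over $l\in\mathbf V_u$. Letting $s\to\lambda$ gives

$$u=\sum_{\ell\in\partial\mathbf U_h}\varsigma_\ell H_{k\ell}(\lambda)F_\ell^{-1}W_\ell u .$$

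Thus $\sum_{\ell\in\partial\mathbf U_h}g_\ell(\lambda)\ge1$. By (8) and the Cauchy–Schwarz inequality, $b_h(\lambda)\ge1$. Therefore $E_h(\lambda)\ge h$, and (6) gives

$$\langle\log E_h\rangle\ge\log h. \tag{9}$$

*Step 3: noise added at a cut.* Let $f=(l,m)$ be a link with $l\notin\mathbf U_h$. Multiplying (5) by $G_{lm}F_{lm}$ gives

$$H_{kf}=\sum_{\ell\in\partial\mathbf U_h}\varsigma_\ell H_{k\ell}F_\ell^{-1}W_\ell H_{j(\ell)f}.$$

If $h'\le h-1$, every link that contributes to $E_{h'}$ has both ends outside $\mathbf U_h$, because its voltage drop is at most one. Concatenate the last identity over those links and take Frobenius norms. On the imaginary axis this yields

$$E_{h'}\le\Big(\sum_{\ell\in\partial\mathbf U_h}g_\ell\,\Phi_{j(\ell)}^{1/2}\Big)^2\le b_h\Psi_h. \tag{10}$$

Let $\rho$ be large, and put

$$q=\log\log\rho,\qquad h_m=\frac\rho q+m(q+1),\qquad m_*=\Big\lfloor\frac{\rho(q-1)}{q(q+1)}\Big\rfloor ,$$

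so that $h_{m_*}\le\rho$. For $0\le m<m_*$, let $\bar\Psi_m$ be the average of $\Psi_h$ over $[h_m+1,h_{m+1}]$, an interval of length $q$.

Take $h'=h_m$ in (10), integrate its square root over this interval, and apply Cauchy–Schwarz. The result is $qE_{h_m}\le(E_{h_{m+1}}-E_{h_m})\bar\Psi_m$. By (9), $E_{h_0}>0$ almost everywhere on the axis. Hence, almost everywhere,

$$\log\frac{E_{h_{m+1}}}{E_{h_m}}\ge1-\frac{E_{h_m}}{E_{h_{m+1}}}\ge\frac q{q+\bar\Psi_m}. \tag{11}$$

*Step 4: integration over frequency.* By (7) and (8), $\int\bar\Psi_m\,d\nu\le2\pi\gamma$. Applying Cauchy–Schwarz on $|\nu|\le\pi\rho/q$, we obtain

$$4\log^2\frac\rho q\le\Big(\int_{-\pi\rho/q}^{\pi\rho/q}\frac{d\nu}{\sqrt{1+\nu^2}}\Big)^2\le\pi\Big\langle\frac1{q+\bar\Psi_m}\Big\rangle\,2\pi(\rho+\gamma).$$

Jensen's inequality and (7) give $\langle\log E_{h_{m_*}}\rangle\le\log\langle\Phi_k\rangle\le\log2\gamma$. Average (11), sum over $m$, and use (9) at $h_0$. This gives

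$$\log\frac{2q\gamma}{\rho}\ \ge\ \frac{2qm_*\log^2(\rho/q)}{\pi^2(\gamma+\rho)}. \tag{12}$$

If $\gamma>\rho\log^2\rho$, the theorem already holds. Otherwise the left side of (12) is at most $(2+o(1))\log\log\rho$. Since $qm_*\sim\rho$, we obtain $\gamma+\rho\ge(1-o(1))\Lambda(\rho)/\pi^2$. Finally, $\rho=o(\Lambda(\rho))$. ∎

## IV. Attainability Analysis

From now on the links are identical and carry the full estimate:

$$W_{ij}=I,\qquad F_{ij}=\sigma I. \tag{13}$$

The plant, the sensors and $\sigma$ are fixed, while the number of hops $L$ tends to infinity. The letter $C$ denotes constants that are independent of $L$ and of the graph.

We first construct scalar relays. Their main component is an average of first-order filters with uniformly spaced bandwidths. Fix $\beta>\alpha$ and set

$$\Omega=\Big\lceil\frac{\beta L\log L}{\log\log L}\Big\rceil,\qquad p(s)=\frac1\Omega\sum_{l=1}^\Omega\frac l{s+l},\qquad\delta=\frac1\Omega\sum_{l=1}^\Omega\frac1l .$$

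Then

$$\delta L\sim\beta^{-1}\log\log L,\qquad\Omega\log\Omega\sim\beta\Lambda(L). \tag{14}$$

The filter $p$ must be corrected so that it reproduces the modes that do not decay. Let $\chi$ be the monic factor of $\det(sI-A)$ formed by its roots in $\operatorname{Re}s\ge0$. Let $n_+$ be its degree and $A_+$ its companion matrix.

Call a stable scalar transfer function $f$ *unbiased* if $f(A_+)=I$. Equivalently, $f-1$ vanishes at the roots of $\chi$, with multiplicity. In that case $(f-1)(sI-A)^{-1}$ is stable. Products of unbiased functions are unbiased.

The matrices $(A_++I)^{-l}$, $1\le l\le n_+$, form a basis of the algebra generated by $A_+$. Hence, for each real rational $f$ without poles at the roots of $\chi$, there is a unique real linear combination $\mathcal If$ of $(s+1)^{-1},\dots,(s+1)^{-n_+}$ such that $(\mathcal If)(A_+)=f(A_+)$. By equivalence of norms, there is a constant $C_*$ with

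$$|\mathcal If(s)|\le C_*\frac{\|f(A_+)\|}{|s+1|},\qquad\operatorname{Re}s\ge-\tfrac12 .$$

Put $\beta_0=(\alpha+\beta)/2$. Fix $\tau$ so large that $1+C_*\|e^{A_+\tau}-I\|<e^{\beta_0\tau}$, and let $m_0=\lceil\tau/\delta\rceil$. The identity

$$\frac l{s+l}=1-\frac sl+\frac{s^2}{l(s+l)}$$

gives $p(A_+)=I-\delta A_++O(1/\Omega)$. Since $1/\Omega=o(\delta)$, it follows that $p(A_+)^{-m_0}\to e^{A_+\tau}$. Define

$$\xi=1+\mathcal I(p^{-1}-1),\qquad\Xi=1+\mathcal I(p^{-m_0}-1).$$

For large $L$,

$$|\xi-1|\le\frac{C\delta}{|s+1|},\quad|\Xi-1|\le\frac C{|s+1|}\quad(\operatorname{Re}s\ge-\tfrac12),\qquad|\Xi(\mathrm j\omega)|\le e^{\beta_0\tau}. \tag{15}$$

In particular, $\xi^{-1}$ is stable. The relay at depth $k$ is

$$T_k=\begin{cases}p\,\Xi\,\xi^{1-m_0},& m_0\text{ divides }k,\\ p\,\xi,&\text{otherwise.}\end{cases}$$

It is stable, strictly proper and unbiased, and we use a minimal realization of it. Every $m_0$th relay replaces the accumulated corrections $\xi$ by the single correction $\Xi$.

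Write $T_{j,k}=T_{j+1}\cdots T_k$, with $T_{k,k}=1$, and define

$$S(\omega)=\max_{1\le k\le L}\sum_{j=0}^{k-1}|T_{j,k}(\mathrm j\omega)|^2,\qquad\mathcal B=\{\omega:\ \omega_1\le|\omega|\le\omega_2\},$$

where $\omega_1=(\log\log L)^2$ and $\omega_2=\Omega/\log^3\Omega$.

**Lemma 2.** *As $L\to\infty$,*

$$\frac1{2\pi}\int_{\mathcal B}S\,d\omega\le(1+o(1))\frac\beta{\pi^2}\Lambda(L),\qquad\sup S+\int_{\mathbb R\setminus\mathcal B}S\,d\omega=o(\Lambda(L)). \tag{16}$$

*Moreover, uniformly in $k\le L$,*

$$\|T_{0,k}\|_\infty+\|(T_{0,k}-1)(sI-A)^{-1}\|_2\le(\log L)^C. \tag{17}$$

*Proof.* Let $m=k-j$, and let $b$ be the number of multiples of $m_0$ in $(j,k]$. Then

$$T_{j,k}=p^m\,\Xi^b\,\xi^{m-bm_0},\qquad|m-bm_0|\le m_0,\qquad b\le1+\delta m/\tau .$$

Since $\delta m_0$ is bounded, (15) gives

$$|T_{j,k}|\le|p|^m\exp\frac{C(1+\delta m)}{|s+1|}\qquad(\operatorname{Re}s\ge-\tfrac12), \tag{18}$$

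$$|T_{j,k}|\le C|p|^me^{\beta_0\delta m}\qquad(\operatorname{Re}s=0). \tag{19}$$

Now let $s=\mathrm j\omega$; by symmetry take $\omega>0$. Convexity and the triangle inequality give

$$|p|^2\le\frac1\Omega\sum_{l=1}^{\Omega}\frac{l^2}{l^2+\omega^2}=\operatorname{Re}p\le\frac{\Omega^2}{\Omega^2+\omega^2},\qquad|1-p|\le\delta\omega. \tag{20}$$

Comparison of the sum with an integral gives

$$1-\operatorname{Re}p\ge\frac\omega\Omega\Big(\arctan\frac\Omega\omega-\arctan\frac1\omega\Big). \tag{21}$$

By (14) and (19), $\sup S\le L(\log L)^{2\beta_0/\beta+o(1)}$. As $\beta_0<\beta$, both $\sup S$ and the integral of $S$ over $|\omega|\le\omega_1$ are $o(\Lambda(L))$.

For $\omega\ge\omega_1$, the exponential factor in (18) is $1+o(1)$ uniformly in $m\le L$. Hence

$$S\le(1+o(1))\frac{|p|^2}{1-|p|^2}.$$

On $[\omega_1,\omega_2]$ we have $\delta^2\omega^2=o(\omega/\Omega)$ uniformly. Thus (20) and (21) imply

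$$1-|p|^2=2(1-\operatorname{Re}p)-|1-p|^2\ge(1-o(1))\frac{\pi\omega}\Omega .$$

It follows that $\frac1{2\pi}\int_{\mathcal B}S\le(1+o(1))\,\Omega\log\Omega/\pi^2$. By (14), this is the first claim in (16).

On $[\omega_2,\Omega]$, we have $1-|p|^2\ge1-\operatorname{Re}p\ge\omega/(2\Omega)$. This interval contributes $O(\Omega\log\log\Omega)$. For $\omega\ge\Omega$, (20) gives $S\le C\Omega^2/\omega^2$, which contributes $O(\Omega)$. Both contributions are $o(\Lambda(L))$, and (16) follows.

The bound on $\|T_{0,k}\|_\infty$ follows from (14) and (19). For the other term in (17), choose $\varepsilon\in(0,\frac12)$ so that no eigenvalue of $A$ has real part in $[-\varepsilon,0)$. Consider

$$\mathcal D=\{s:\ \operatorname{Re}s\ge-\varepsilon,\ |s|\le\|A\|+1\}.$$

On $\mathcal D$ we have $p=1+O(\delta)$, so (18) gives $|T_{0,k}|\le(\log L)^C$. The function $(T_{0,k}-1)(sI-A)^{-1}$ is analytic on $\mathcal D$, and the boundary of $\mathcal D$ contains no eigenvalue of $A$. By the maximum principle, this function is bounded by $(\log L)^C$ on $\mathcal D$. On the rest of the imaginary axis, use $\|(\mathrm j\omega I-A)^{-1}\|\le(|\omega|-\|A\|)^{-1}$. Integration proves (17). ∎

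To build a network from these relays, we select scalar outputs that determine the state. A *source matrix* is a matrix $\Pi\in\mathbb R^{\mu\times n}$ with linearly independent unit rows $\Pi_l$ such that:

- $(A,\Pi)$ is detectable;
- each $\Pi_lx$ has a convergent strictly proper LTI estimator driven by the measurement of one node $i_l$.

Any jointly detectable set of sensors provides a source matrix. Select a basis among the rows of their matrices $C_i$, normalize these rows, and pass the corresponding measurements through the unbiased filter $\mathcal I1$.

**Theorem 2.** *Assume (13) and fix a source matrix $\Pi$, with pseudoinverse $\Pi^+$. If every node is reachable from each $i_l$ in at most $L$ hops, then*

$$\Gamma^*\le(1+o(1))\,\mu\|\Pi^+\|^2\,\frac{\alpha\sigma^2}{\pi^2}\,\Lambda(L),$$

*uniformly over such graphs.*

*Proof.* Node $i$ will compute an estimate $z_i$ of $\Pi x$. Fix $J$ such that $A-J\Pi$ is Hurwitz, and let

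$$\dot\zeta_i=A\zeta_i+J(z_i-\Pi\zeta_i),\qquad\hat x_i=\zeta_i+\Pi^+(z_i-\Pi\zeta_i).$$

Then $\Pi\hat x_i=z_i$, so $\Pi c_{ij}=z_j+\sigma\Pi\epsilon_{ij}$.

For each $l$, choose a shortest-path tree rooted at $i_l$. The root obtains the $l$th coordinate of its vector $z_{i_l}$ from its fixed local estimator. A node $i$ at depth $k$ with parent $j$ obtains the $l$th coordinate of $z_i$ as $T_k\Pi_lc_{ij}$.

Consider one coordinate $z=\Pi_lx$ along one branch. Index the nodes by depth, and write $\epsilon_k$ for the projection of the link noise by $\Pi_l$. Then

$$z_k-z=T_{0,k}(z_0-z)+(T_{0,k}-1)z+\sigma\sum_{j=1}^kT_{j-1,k}\epsilon_j. \tag{22}$$

Since the relays are stable and unbiased, this error tends to zero without disturbances, for any initial states. By (17), the transfer from $(w,v)$ to the first two terms has $H_2$ norm at most $(\log L)^C$. The last term has spectral density at most $\sigma^2S$.

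The full error satisfies

$$e_i=\Pi^+(z_i-\Pi x)+(I-\Pi^+\Pi)(\zeta_i-x),$$

$$\zeta_i-x=(sI-A+J\Pi)^{-1}\big(J(z_i-\Pi x)-Bw\big).$$

Thus the network is convergent. The resolvent in the second equation is fixed, stable and strictly proper. Hence the squared $H_2$ norm associated with $\zeta_i-x$ is at most $C\sup S+(\log L)^C=o(\Lambda(L))$.

Now (16) gives $\Gamma\le(1+o(1))\mu\|\Pi^+\|^2\beta\sigma^2\Lambda(L)/\pi^2$. Since $\beta>\alpha$ was arbitrary, the theorem follows. ∎

Theorems 1 and 2 determine the order of $\Gamma^*$ on every family of graphs in which $\rho$ is comparable to $L$. In two cases we can also determine the constant.

**Theorem 3.** *Assume (13). Suppose $(A,C_0)$ is detectable, $C_i=0$ for $i\ne0$, and every eigenvalue of $A$ in $\operatorname{Re}s\ge0$ has geometric multiplicity one. Let $\mathbf G$ be either*

*(a) a tree of depth $L$ directed away from node $0$, for which $\rho=L$; or*

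*(b) the chain $0,1,\dots,L$ with links in both directions, for which $\rho=L/2$.*

*Then, as $L\to\infty$,*

$$\Gamma^*\sim\frac{\alpha\sigma^2}{\pi^2}\,\frac{\rho\log^2\rho}{\log\log\rho}.$$

*Proof.* For the lower bound, apply Theorem 1 with $\operatorname{Re}\lambda=\alpha$. Detectability gives $\mathbf V_u=\{0\}$.

There are finitely many eigendirections with $\operatorname{Re}\lambda\ge0$, so some real unit row $\Pi$ annihilates none of them. Then $(A,\Pi)$ is detectable, and node $0$ can estimate $\Pi x$. Thus $\Pi$ is a source matrix with $\mu=\|\Pi^+\|=1$, and Theorem 2 proves (a).

For (b), we modify the scalar relays and keep the rest of the construction. As in linear feedback coding [20], a sender uses the return link to learn the noise on its forward link. Fix $\eta\in(0,1)$; constants may now depend on $\eta$.

Node $k\ge1$ receives $z_{k-1}+\sigma\epsilon_k$. If $k<L$, it also receives $z_{k+1}+\sigma\epsilon'_{k+1}$. It computes

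$$r_k=(z_{k+1}+\sigma\epsilon'_{k+1})-T_{k+1}z_k,\qquad z_k=T_k(z_{k-1}+\sigma\epsilon_k)-\eta p\,r_k,$$

with $r_L=0$. Up to decaying transients,

$$r_k=\sigma n_{k+1}-\eta p\,r_{k+1},\qquad n_j\triangleq T_j\epsilon_j+\epsilon'_j .$$

Without disturbances, backward induction gives $r_k\to0$, and forward induction then gives $z_k-z\to0$. The network is therefore convergent.

The recursion gives $-\eta p\,r_l=\sigma\sum_{j>l}(-\eta p)^{j-l}n_j$. Hence the first two terms of (22) are unchanged, and its last term becomes $\sigma$ times

$$\sum_{j=1}^kT_{j,k}(T_j\epsilon_j+d_jn_j)+(1+d_k)\sum_{j>k}(-\eta p)^{j-k}n_j, \tag{23}$$

where

$$d_j=\sum_{m=1}^{j-1}(-\eta p)^mT_{j-m,j}.$$

For large $L$, $\eta e^{\beta_0\delta}\le(1+\eta)/2$. By (19), $|d_j|\le C|p|$ on the imaginary axis. The spectral density of (23) is therefore

$$\sum_{j=1}^k|T_{j,k}|^2\big(|T_j|^2|1+d_j|^2+|d_j|^2\big)+O(|p|^2). \tag{24}$$

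This is at most $C(S+|p|^2)$ everywhere. By (16) and (20), its supremum and its integral outside $\mathcal B$ are $o(\Lambda(L))$.

On $\mathcal B$, (15) and (20) show that $p\to1$ and $T_j\to1$ uniformly. The terms of $d_j$ are dominated by a fixed geometric sequence, so

$$d_j=-\frac\eta{1+\eta}+O(\eta^j)+o(1)$$

uniformly in $j$ and $\omega\in\mathcal B$. On $\mathcal B$ we also have $|T_{j,k}|=(1+o(1))|T_{j-1,k}|\le1+o(1)$. Thus (24) is at most

$$\Big(\frac{1+\eta^2}{(1+\eta)^2}+o(1)\Big)S+O(1)$$

there. The term $O(1)$ integrates over $\mathcal B$ to $o(\Lambda(L))$. The last part of the proof of Theorem 2 now yields

$$\limsup_{L\to\infty}\frac{\Gamma^*}{\Lambda(L)}\le\frac{1+\eta^2}{(1+\eta)^2}\,\frac{\beta\sigma^2}{\pi^2}.$$

Let $\eta\uparrow1$ and $\beta\downarrow\alpha$, and note that $\Lambda(L/2)\sim\Lambda(L)/2$. ∎

## V. Design and Tuning of the Minimum-Energy Network

The order of the filters in Section IV grows with $L$. We now show that the filter (2), (3) loses at most a constant factor on trees.

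Assume (13), and let $\mathbf G$ be a tree of depth $L$ directed away from node $0$. Suppose $(A,C_0)$ is detectable, node $0$ runs a fixed convergent observer, and $C_i=0$ elsewhere. No multiplicity assumption is made.

At a node $i$ of depth $k$, take $Z_{ij}$ to be a fixed positive multiple of $I$, so that $U_{ij}=\upsilon I$. Given a scalar $\kappa_k>0$, choose

$$K_i(0)=\frac I{\upsilon\kappa_k},\qquad M_i^{-1}=\frac1\upsilon\Big(I-\frac{A+A^\top}{\kappa_k}-\frac{BB^\top}{\upsilon\kappa_k^2}\Big). \tag{25}$$

The matrix $M_i$ is positive definite for large $\kappa_k$. The solution of (3) is then constant, and (2) becomes $\dot{\hat x}_i=A\hat x_i+\kappa_k(c_{ij}-\hat x_i)$. The error dynamics are triangular, so the network is convergent exactly when all $\kappa_k>\alpha$.

Put $P_k=\kappa_k((s+\kappa_k)I-A)^{-1}$ and $P_{j,k}=P_{j+1}\cdots P_k$. Along a branch,

$$e_k=P_{0,k}e_0+\sigma\sum_{j=1}^kP_{j-1,k}\epsilon_j-\sum_{j=1}^k\kappa_j^{-1}P_{j-1,k}Bw. \tag{26}$$

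Equal scalar gains cannot give the optimal order.

**Proposition 1.** *If $\kappa_k=\kappa>\alpha$ for all $k$, then $\Gamma\ge\frac e4\alpha\sigma^2L^{3/2}$, however $\kappa$ depends on $L$.*

*Proof.* The impulse response of $m$ stages is $\kappa^mt^{m-1}e^{-\kappa t}e^{At}/(m-1)!$. Since $\|e^{At}\|_F\ge e^{\alpha t}$, its squared norm is at least

$$\frac\kappa2\Big(1-\frac\alpha\kappa\Big)^{1-2m}\binom{2m-2}{m-1}4^{1-m}\ \ge\ \frac{\kappa\, e^{(2m-1)\alpha/\kappa}}{4\sqrt m}\ \ge\ \frac{e\alpha(2m-1)}{4\sqrt L}.$$

Multiply by $\sigma^2$ and sum over $m=1,\dots,L$. ∎

We instead place progressively slower filters at progressively sparser depths. Ling and Scarlett [21] used such a hierarchy for digital relays, and deliberate mistuning appears in [16].

**Theorem 4.** *Let $q_k$ be the largest power of two dividing $k$. For $L\ge7$, set*

$$\kappa_k=\frac{\bar\kappa}{q_k},\qquad\bar\kappa=\frac{8\|A\|L\log L}{\log\log L}.$$

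*For large $L$, the parameters (25) are positive definite, the network (2), (3) is convergent, and*

$$\Gamma\le\big(32\,n\|A\|\sigma^2+o(1)\big)\Lambda(L).$$

*Proof.* The first two claims follow from $\kappa_k\ge\bar\kappa/L\to\infty$.

Let $m=k-j$. At most $m2^{-r}+1$ integers in $(j,k]$ are divisible by $2^r$. Summing over $0\le r\le\log_2L$ gives

$$\sum_{l=j+1}^k\frac1{\kappa_l}\le\frac{m(1+\log_2L)+2L}{\bar\kappa}\le\frac{2(m\log L+L)}{\bar\kappa}. \tag{27}$$

Since $\kappa_l\ge2\|A\|$,

$$\|P_l(\mathrm j\omega)\|\le\frac{\kappa_l}{|\mathrm j\omega+\kappa_l|-\|A\|}\le e^{2\|A\|/\kappa_l}\frac{\kappa_l}{|\mathrm j\omega+\kappa_l|}.$$

Combining these inequalities and using $\exp(\log\log L/\log L)<2$, we find

$$\|P_{j,k}(\mathrm j\omega)\|^2\le2(\log L)^{m/L}\prod_{l=j+1}^k\frac{\kappa_l^2}{\kappa_l^2+\omega^2}. \tag{28}$$

Some $l\in(j,k]$ has $q_l>m/2$, and hence $\kappa_l<2\bar\kappa/m$. Retain only that factor of the product and integrate. By convexity, $(\log L)^{m/L}\le1+(m/L)\log L$, so

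$$\|P_{j,k}\|_2^2\le\frac{2n\bar\kappa}m\Big(1+\frac mL\log L\Big).$$

The link noises in (26) therefore contribute at most

$$2n\sigma^2\bar\kappa(1+2\log L)=(32n\|A\|\sigma^2+o(1))\Lambda(L).$$

By (28), the term $P_{0,k}e_0$ has squared norm $O(\log L)$. By (27) and (28), the transfer matrix multiplying $w$ in (26) is bounded by $(\log L)^C$ on the imaginary axis. It also equals $(P_{0,k}-I)(sI-A)^{-1}B$, so it is $O(\sqrt{\log L}/|\omega|)$ for $|\omega|\ge2\|A\|$. Its squared $H_2$ norm is thus $o(\Lambda(L))$. ∎

*Remark 2.* The logarithmic factors arise from requiring every message to be a good estimate. Consider the scalar plant $A=\alpha$ on a one-way chain, and assess only the last node. In (26), take $\kappa_L=2\alpha$ and let the other gains tend to infinity. The mean-square error of the last node tends to $2\alpha\sigma^2L+O(1)$, while the errors of the intermediate nodes diverge.

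## VI. Illustrative Example

Consider the regime of the Chua circuit used in [1]:

$$A=\begin{bmatrix}-3.2&10&0\\1&-1&1\\0&-14.87&0\end{bmatrix},\qquad B=0.4I,\qquad W_{ij}=I,\qquad F_{ij}=0.5I .$$

The characteristic polynomial is $s^3+4.2s^2+8.07s+47.584$, with roots approximately $-4.660$ and $0.230\pm3.187\,\mathrm j$. Place the sensor $C_0=[-0.8986\ \ 0.1312\ \ {-1.9703}]$ of [1] at one end of a chain of $L$ hops. The pair $(A,C_0)$ is detectable and the eigenvalues are simple, so Theorem 3 applies.

With one-way links, $\Gamma^*/\Lambda(L)$ tends to approximately $5.8\times10^{-3}$. With two-way links, the limit is approximately $2.9\times10^{-3}$, although the added links originate at nodes that have no measurements.

On the one-way chain, the minimum-energy filter with equal scalar gains has $\Gamma\ge0.15L^{3/2}$. The tuning of Theorem 4 achieves the order $\Lambda(L)$, and it can retain the confidence weights $Z_{ij}=0.1I$ of [1]. These comparisons are asymptotic. The remainders decay slowly, and the constant in Theorem 4 has not been optimized.

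## VII. CONCLUSIONS

We have bounded from below the worst-node error of any LTI network that shares estimates of an unstable plant over noisy links. The bound grows as $\rho\log^2\rho/\log\log\rho$ in the effective resistance $\rho$. Its constant is exact for the trees, chains and plants of Theorem 3. On directed trees with identical full-state links and a detecting root, the minimum-energy distributed filter attains this order with unequal gains that grow with the size of the network.

On general graphs, a gap remains between the lower bound in terms of resistance and the upper bound in terms of hop count. The lower bound does not cover nonlinear filters or gains that keep varying in time.

## References

[1] M. Zamani and V. Ugrinovskii, "Minimum-energy distributed filtering," *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[2] R. Olfati-Saber, "Distributed Kalman filter with embedded consensus filters," *Proc. 44th IEEE Conf. Decision and Control*, 2005.

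[3] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] L. Wang and A. S. Morse, "A distributed observer for a time-invariant linear system," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] V. Ugrinovskii, "Distributed robust filtering with $H_\infty$ consensus of estimates," *Automatica*, vol. 47, 2011.

[7] A. J. Savas, V. Srivastava, and N. E. Leonard, "On distributed linear filtering with noisy communication," *Proc. American Control Conf.*, 2017.

[8] A. A. Zaidi, T. J. Oechtering, S. Yüksel, and M. Skoglund, "Stabilization of linear systems over Gaussian networks," arXiv:1307.7533.

[9] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223.

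[10] Z. Li, M. Sun, X. Yu, M. Lei, and S. Cai, "Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR," arXiv:2612.14530.

[11] A. Da Col and C. R. Rojas, "Do hierarchical networks actually learn? Insights from word-of-mouth estimation," arXiv:2611.20806.

[12] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Systems Magazine*, vol. 27, 2007.

[13] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[15] F. J. Vargas, M. A. Gordon, A. A. Peters, and A. I. Maass, "On stochastic string stability with applications to platooning over additive noise channels," arXiv:2403.05718.

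[16] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271.

[17] D. A. Wilson, "Convolution and Hankel operator norms for linear systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[18] M. Aizenman and S. Warzel, *Random Operators: Disorder Effects on Quantum Spectra and Dynamics*. American Mathematical Society, 2015.

[19] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inform.*, vol. 2, 1985.

[20] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

[21] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," arXiv:2112.07120.
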